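# Least squares twice: a short proof of the expected MSE of an empirical Bayes estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Van de Wiel, te Beest and Münch (2017) computed the exact expected mean squared error of an empirical Bayes estimator of the prior variance in linear regression with a Gaussian design. Their proof combines a fourth-moment calculation with quoted formulas for the inverse Wishart distribution. We give a short proof that needs neither. It applies ordinary least squares twice: to the response, and to one column of the design. The result is obtained for every positive definite design covariance and all $p<n-3$. The proof also shows that this range is sharp.

## 1 Introduction

Empirical Bayes (EB) methods learn a prior from the variables that share it, so one may hope that they improve as the number of variables, $p$, grows. In regression there is a price: at a fixed sample size $n$, each added variable makes the estimated coefficients noisier. Van de Wiel et al. (2017, Section 5.1) quantify this trade-off for a bias-corrected version of the estimator of Hoerl et al. (1975). Their theorem is an exact formula for its expected mean squared error (EMSE). Fan et al. (2026) bound the errors of related moment estimators under much more general priors and designs.

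The original proof is the only one known to us. It splits the error into bias and variance given the regression coefficients, computes the covariances of their squared estimates by Isserlis' theorem, and averages over the prior. It then takes the means and variances of the entries of an inverse Wishart matrix from Press (1982).

These moments have a literature of their own. Early sources include Das Gupta (1968) and Siskind (1972). Haff (1979) derives them from an integration-by-parts identity for the Wishart density. Von Rosen (1988) and Matsumoto (2012) treat higher orders, the latter with Weingarten functions. Cook and Forzani (2011) combine the known moments with orthogonal invariance to handle singular Wishart matrices.

Our ingredients are classical. The variance of a Gaussian quadratic form is a standard tool for variance components (Searle et al., 1992). Regression of one Gaussian column on the others underlies the decomposition of Bartlett (1933) and the theory of partitioned Wishart matrices (Muirhead, 1982, Section 3.2). We claim neither these ideas nor the resulting moment values as new. The contribution is a proof of the EMSE formula that is shorter than the original even though it derives the design moments instead of quoting them.

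Section 2 states the result, and Section 3 compares the proofs and gives two extensions. The complete proof is in Section 4.1.

## 2 Expected MSE of the EB estimator

### 2.1 Setting

Let
$$
Y=X\beta+\epsilon,\qquad \beta\sim N(0,\tau^2I_p),\qquad \epsilon\sim N(0,I_n),
$$
with $X$, $\beta$ and $\epsilon$ independent. The $n$ rows of $X$ are independent $N(0,\Sigma)$ vectors, where $\Sigma$ is positive definite. Van de Wiel et al. also assume $\Sigma_{jj}=1$, which we do not need.

For $p\le n$, the design has full column rank almost surely. Write
$$
V=(v_{jk})=(X^TX)^{-1},\qquad \Psi=(\psi_{jk})=\Sigma^{-1},\qquad m=n-p.
$$
The least squares estimator is $\hat\beta=VX^TY$. The EB estimator and its error are
$$
\hat\tau^2=\frac{\|\hat\beta\|^2-\operatorname{tr}V}{p},
\qquad
\operatorname{EMSE}(\hat\tau^2)=E\big[(\hat\tau^2-\tau^2)^2\big],
$$
where the expectation is over $Y$, $\beta$ and $X$.

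### 2.2 Result

**Theorem** (Van de Wiel et al., 2017). *For $p<n-3$,*
$$
\operatorname{EMSE}(\hat\tau^2)=\frac{2}{p^2}\left[p\tau^4+\frac{2\tau^2\operatorname{tr}\Psi}{m-1}+\frac{(m-1)\operatorname{tr}(\Psi^2)+(\operatorname{tr}\Psi)^2}{m(m-1)(m-3)}\right]. \tag{1}
$$

*Proof:* Given in Section 4.1. The original statement writes (1) in terms of the entries of $\Psi$; Section 4.2 checks that the two forms agree.

**Corollary.** *For $\Sigma=I_p$ and $p<n-3$, both traces in (1) equal $p$, so*
$$
\operatorname{EMSE}(\hat\tau^2)=\frac2p\left[\tau^4+\frac{2\tau^2}{n-p-1}+\frac{n-1}{(n-p)(n-p-1)(n-p-3)}\right]. \tag{2}
$$

The term $2\tau^4/p$ is the error that would remain if $\beta$ were observed. The other two terms are the cost of estimating $\beta$. By (1), collinearity affects this cost only through $\operatorname{tr}\Psi$ and $\operatorname{tr}(\Psi^2)$.

## 3 Discussion and extensions

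The proof saves work in three places.

First, it averages over the prior and the noise together. Given $X$, the vector $\hat\beta$ is then a centred Gaussian, and one diagonalization replaces the bias-variance split and all the non-central fourth moments.

Second, the resulting expression involves only traces. Hence the columns of $X$ may be taken independent, although the individual terms of the original formula depend on their correlations.

Third, for independent columns, an off-diagonal entry of $V$ is a diagonal entry times an independent centred regression coefficient. The variance of that coefficient is determined by a diagonal entry for a design with one column fewer. So the off-diagonal moments, which are the hard part of the quoted formulas, follow from the diagonal ones by one multiplication. The routes of Haff (1979) and Matsumoto (2012) instead establish a Wishart identity and solve coupled equations for the moments. Here no matrix density, integration by parts or system of equations occurs.

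Two extensions follow at little cost; see Section 4.3. For $n-3\le p\le n$ the EMSE is infinite, so the range in the Theorem cannot be enlarged. For $p>n+3$ and $\Sigma=I_p$, the analogous estimator based on minimum-norm least squares satisfies (2) with $n$ and $p$ interchanged. This agrees qualitatively with the peak near $p=n$ that Van de Wiel et al. found by simulation. Their simulations use a positive ridge penalty, however, and our argument does not cover that case.

## 4 Appendix

### 4.1 Proof of the EMSE formula

**Regressing the response.** Given $X$, we have $\hat\beta=\beta+VX^T\epsilon\sim N(0,C)$, where $C=\tau^2I_p+V$. In an orthonormal eigenbasis of $C$, with eigenvalues $c_j$,
$$
p(\hat\tau^2-\tau^2)=\|\hat\beta\|^2-\operatorname{tr}C=\sum_j c_j(z_j^2-1),
$$
where the $z_j$ are independent standard normals given $X$. The conditional second moment of this sum is $2\sum_jc_j^2=2\operatorname{tr}(C^2)$. Therefore
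$$
\operatorname{EMSE}(\hat\tau^2)=\frac2{p^2}\Big[p\tau^4+2\tau^2E\operatorname{tr}V+E\operatorname{tr}(V^2)\Big]. \tag{3}
$$

Replacing $X$ by $XO$, for a fixed orthogonal matrix $O$, turns $V$ into $O^TVO$ and $\Psi$ into $O^T\Psi O$. This changes none of the traces in (1) and (3). So we may assume $\Psi=\operatorname{diag}(\psi_1,\dots,\psi_p)$. The columns $x_j\sim N(0,I_n/\psi_j)$ of $X$ are then independent.

**Regressing a column.** Fix $j$ and regress $x_j$ on the matrix $X_{-j}$ of the other columns. Denote the coefficients by $\hat\gamma_k$, $k\ne j$, and the residual sum of squares by $R$. (If $p=1$, there are no coefficients and $R=\|x_j\|^2$.)

Let $e_j$ be the $j$th unit vector. The vector $w=XVe_j=\sum_kv_{jk}x_k$ satisfies $X^Tw=e_j$ and $\|w\|^2=v_{jj}$. Thus $w/v_{jj}$ is $x_j$ plus a combination of the other columns, and is orthogonal to those columns. It is therefore the residual, which gives
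$$
v_{jj}=1/R,\qquad v_{jk}=-\hat\gamma_k\,v_{jj}\quad(k\neq j). \tag{4}
$$

Given $X_{-j}$, the projections of $x_j$ on the span of $X_{-j}$ and on its orthogonal complement are independent Gaussians. The first determines $\hat\gamma$. The second has squared length $R$ and lies in a space of dimension $m+1$. Hence, given $X_{-j}$,
$$
\psi_jR\sim\chi^2_{m+1}
\quad\text{and, independently,}\quad
\hat\gamma=V'X_{-j}^Tx_j\sim N(0,V'/\psi_j), \tag{5}
$$
where $V'=(X_{-j}^TX_{-j})^{-1}$ is indexed by the columns $k\neq j$. The conditional law of $R$ does not depend on $X_{-j}$, so $R$ and $\hat\gamma$ are also independent unconditionally.

For $Q\sim\chi^2_\nu$ with $\nu>4$, the gamma integral gives $E(Q^{-1})=1/(\nu-2)$ and $E(Q^{-2})=1/\{(\nu-2)(\nu-4)\}$. Since $m>3$, we obtain
$$
E(v_{jj})=\frac{\psi_j}{m-1},\qquad E(v_{jj}^2)=\frac{\psi_j^2}{(m-1)(m-3)}. \tag{6}
$$
The first formula also applies to the design $X_{-j}$, with $m+1$ in place of $m$, and gives $E(v'_{kk})=\psi_k/m$. So, by (4) and (5), for $k\neq j$,
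$$
E(v_{jk}^2)=E(v_{jj}^2)\,E(\hat\gamma_k^2)=E(v_{jj}^2)\,\frac{\psi_k}{m\psi_j}=\frac{\psi_j\psi_k}{m(m-1)(m-3)}. \tag{7}
$$
Summing (6) and (7) over the entries yields
$$
E\operatorname{tr}V=\frac{\operatorname{tr}\Psi}{m-1},\qquad
E\operatorname{tr}(V^2)=\frac{m\sum_j\psi_j^2+\sum_{j\ne k}\psi_j\psi_k}{m(m-1)(m-3)}.
$$
The last numerator equals $(m-1)\operatorname{tr}(\Psi^2)+(\operatorname{tr}\Psi)^2$, so (3) becomes (1). $\qquad\blacksquare$

### 4.2 Agreement with the entrywise formula

Let $\Psi$ be general again. With $m=n-p$, the expression of Van de Wiel et al. is
$$
\begin{aligned}
\frac{2}{(m-1)p^2}\Bigg[&\sum_j\left(\frac{2\psi_{jj}^2}{(m-1)(m-3)}+\frac{\psi_{jj}^2}{m-1}\right)+2\tau^2\sum_j\psi_{jj}\\
&+\sum_{j\ne k}\left(\frac{(m+1)\psi_{jk}^2+(m-1)\psi_{jj}\psi_{kk}}{m(m-1)(m-3)}+\frac{\psi_{jk}^2}{m-1}\right)\Bigg]+\frac{2\tau^4}{p},
\end{aligned}
$$
where the last sum is over ordered pairs. Because $2+(m-3)=m-1$ and $(m+1)+m(m-3)=(m-1)^2$, each term of the first and third sums equals
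$$
\frac{(m-1)\psi_{jk}^2+\psi_{jj}\psi_{kk}}{m(m-3)},
$$
with $k=j$ in the first. Over all pairs $(j,k)$, the numerators add up to $(m-1)\operatorname{tr}(\Psi^2)+(\operatorname{tr}\Psi)^2$. The expression is therefore the right-hand side of (1).

### 4.3 Proofs of the extensions

**The range $n-3\le p\le n$.** Equations (3)–(5) hold for all $p\le n$, with (3) read in $[0,\infty]$. If $m\le3$, then $\psi_jR$ has at most four degrees of freedom, so $E(v_{jj}^2)=E(R^{-2})=\infty$. By (3), the EMSE is infinite.

**The range $p>n+3$, with $\Sigma=I_p$.** Put $G=(XX^T)^{-1}$, let $\tilde\beta=X^TGY$ be the minimum-norm least squares solution, and define
$$
\tilde\tau^2=\frac{\|\tilde\beta\|^2-\operatorname{tr}G}{n}.
$$
Then $\|\tilde\beta\|=\|G^{1/2}Y\|$ and, given $X$, we have $G^{1/2}Y\sim N(0,\tau^2I_n+G)$. Moreover, $G$ is the matrix $V$ of the $p\times n$ standard Gaussian design $X^T$. Section 4.1 therefore applies with $G^{1/2}Y$ in place of $\hat\beta$. It shows that $\operatorname{EMSE}(\tilde\tau^2)$ is given by (2) with $n$ and $p$ interchanged.
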